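# Minimax Integrated Risk for Online Covariance Estimation under Local Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study covariance estimation, in integrated squared error, from a stream of $n$ non-differentiable curves, each measured with noise at $m\ge2$ independent random points. The mean squared increments of the process are $L_t^2|u-v|^{2H_t}$, up to a relative error $O(|u-v|^{2\beta})$. We show that this condition on short lags makes the entire covariance smoother than $H$ indicates. With $h=\min H$, the resulting rate is
$$
\frac1n+(nm)^{-\frac{2s_1}{2s_1+1}}+(nm^2)^{-\frac{2s_2}{2s_2+1}},\qquad s_1=h+\frac{\beta}{2h+2\beta+1},\quad s_2=h+\frac{2\beta}{4h+8\beta+1}.
$$
Under moment conditions, and with an unknown design density bounded above and below, a one-pass estimator attains this rate given only a lower bound on $h$. There is an extra logarithm if $\beta=1/4$. We prove lower bounds for constant $H,L$, and for Lipschitz $H,L$ with $\beta<1/2$ and $\max H+\beta\le1$, when the constants of the class are large enough. The bounds match up to constants if $H$ is minimal on an interval and $\beta\ne1/4$, and up to $n^{o(1)}$ otherwise. In the same setting we find the best rate for estimators that are quadratic in the responses, such as kernel and spline smoothers with deterministic tuning. For bounded $m$ it is polynomially slower.

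**Key words:** Covariance function; Local regularity; Minimax rate; Random matrices; Streaming data

**MSC2020:** 62R10; 62G05; 62C20

## 1 Introduction

In functional data analysis the sampling units are curves, usually seen through a few noisy measurements. Their covariance function is the input to principal component analysis, regression and curve reconstruction. When the curves arrive as a stream, its estimator should be updated without revisiting old data, and should not require their smoothness to be known.

Patilea and Racine (2024) address this problem through *local regularity*, a power law with exponent $2H_t$ for the mean squared increments near $t$. Their recursive estimator has off-diagonal pointwise risk of order at most
$$(nm^2)^{-H_{s,t}/(H_{s,t}+1)}+n^{-1},\qquad H_{s,t}=\min(H_s,H_t),$$
when $m$ grows like a power of $n$. This agrees with the batch estimator of Golovkine et al. (2023). Their stated goal is rate optimality, but they give no lower bound for the covariance.

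Faster integrated rates are known. Cai and Yuan (2010) obtain a univariate rate, up to a logarithm, for paths in a Sobolev space. Gupta and Sriperumbudur (2026) refine the sampling regimes under source conditions. The closest benchmark is Belhakem (2026). For Gaussian curves with mean squared increments at most $C|u-v|^{2h}$, and fixed $m$, that paper places the minimax risk between constant multiples of $n^{-2h/(2h+1)}$ and $n^{-2h/(2h+1)}\log n$. Another approach assumes separately that the covariance is smooth away from the diagonal (Mohammadi and Panaretos, 2024; Berger and Holzmann, 2024).

Does local regularity, which only concerns short lags, allow a better rate than this benchmark? It does. Because a covariance is positive definite, the accuracy of the power law at short lags limits the correlation between distant fine-scale oscillations. We quantify this effect and obtain three statistical results.

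1. A one-pass estimator attains the rate in the abstract, up to a logarithm if $\beta=1/4$. It adapts to $H$, $L$, $\beta$, the design density and the noise variance, given a lower bound on $H$. Two points per curve suffice.
2. Under a non-degeneracy condition on the class, its exponents cannot be improved. For $\beta>1/4$ there are three sampling regimes. In the sparsest, the hard alternatives have a rank that grows with $n$.
3. Under the same condition, and for bounded $m$, every estimator that is quadratic in the responses loses a power of $n$. Terada and Yara (2026) discuss the suboptimality of local linear smoothing on a class where tensor product splines remain nearly optimal. Here such splines are suboptimal as well.

Section 2 sets out the framework, and Section 3 gives the structural consequence of local regularity. Section 4 presents the estimator and Section 5 the lower bounds. The proofs are in the Appendix.

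## 2 The framework

Let $X$ be a process with continuous paths on $\mathcal T=[0,1]$, with unknown mean $\mu$ and covariance $\Gamma$. We identify kernels with integral operators. The symbol $\|\cdot\|$ denotes the $L^2$, Hilbert–Schmidt or Frobenius norm, and $\|\cdot\|_p$ the Schatten norm. Eigenvalues $\lambda_r(\cdot)$ are in decreasing order. Constants, including those in $\lesssim$ and $\asymp$, depend only on fixed model and tuning parameters, never on $n$ or $m$.

### 2.1 Data

For independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, we observe the pairs $(Y^{(i)}_\ell,T^{(i)}_\ell)$, where
$$
Y^{(i)}_\ell=X^{(i)}(T^{(i)}_\ell)+\sigma(T^{(i)}_\ell)e^{(i)}_\ell,\qquad 1\le \ell\le m,\quad m\ge2 .
$$

### 2.2 Local regularity

Let $\theta(u,v)=\mathbb E(X_u-X_v)^2$. Fix $\beta>0$, $S\ge0$ and $\Delta_0\in(0,1]$. The class $\mathcal X(H,L)$ of Patilea and Racine (2024) is defined by
$$
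\left|\theta(u,v)-L_t^2|u-v|^{2H_t}\right|\le S|u-v|^{2H_t+2\beta},\qquad u\le t\le v,\quad v-u\le\Delta_0. \tag{1}
$$

### 2.3 Assumptions

Fix a constant $\mathfrak A$.

- **(H1)** $X\in\mathcal X(H,L)$, where $H$ and $L>0$ are Lipschitz, $h:=\min H>0$ and $\overline H:=\max H<1$.
- **(H2)** $\sup_t\mathbb E\exp(X_t^2/\mathfrak A)\le2$, and $\mathbb E(X_u-X_v)^4\le\mathfrak A\,\theta(u,v)^2$ for $|u-v|\le\Delta_0$.
- **(D1)** The design points are i.i.d. with a density $f$ satisfying $\mathfrak A^{-1}\le f\le\mathfrak A$.
- **(D2)** The $e^{(i)}_\ell$ are i.i.d. and centered, $\mathbb E\exp(e^2/\mathfrak A)\le2$, and $|\sigma|\le\mathfrak A$.
- **(D3)** Curves, design points and errors are mutually independent.

Let $\mathcal P$ be the set of data distributions satisfying these assumptions, for given $H,L,\beta,S,\Delta_0,\mathfrak A$. Define
$$
s_0=h+\frac{\beta}{4h+4\beta+1},\qquad s_1=h+\frac{\beta}{2h+2\beta+1},\qquad s_2=h+\frac{2\beta}{4h+8\beta+1},
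$$
and $\alpha_i=2s_i/(2s_i+1)$. Then $h<s_0<\min(s_1,s_2)$, and $s_2<s_1$ exactly when $\beta>1/4$. Our two rates are
$$
\mathcal R(h)=n^{-1}+(nm)^{-\alpha_1}+(nm^2)^{-\alpha_2},\qquad
\mathcal Q(h)=n^{-1}+(nm)^{-\alpha_1}+(nm^2)^{-\alpha_0}.
$$
We also write
$$
N=nm^2,\qquad b=2h+2\beta,\qquad \rho=\frac{4\beta}{2b+1}<1,\qquad q=\frac1{2b+2}<\frac12 .
$$

## 3 From local regularity to the covariance function

Let $P_k$ be the orthogonal projection onto the functions that are polynomials of degree at most two on each dyadic interval of length $2^{-k}$. Put $Q_0=P_0$ and $Q_k=P_k-P_{k-1}$.

For $k\ge1$, the range of $Q_k$ has an orthonormal basis with three functions supported on each dyadic interval of length $2^{1-k}$. Each is orthogonal to quadratic polynomials (Alpert, 1993). Define the blocks $\Gamma_{jk}=Q_j\Gamma Q_k$.

**Proposition 1.** *Under (H1) and (H2), for all $r\ge1$ and $0\le j\le k$,*
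$$
\operatorname{tr}\Gamma_{kk}\lesssim2^{-2kh},\qquad \lambda_r(\Gamma_{kk})\lesssim2^{-2ks_1}r^{-q}, \tag{2}
$$
$$
\|\Gamma_{jk}\|^2\lesssim 2^{-2s_0(j+k)-2(s_1-s_0)(k-j)}. \tag{3}
$$

An upper bound on $\theta$ gives only the trace bound, and allows all the variance at level $k$ to lie in one direction. The second bound in (2) rules this out. For instance, a unit eigenfunction $\phi$ of $\Gamma$ with eigenvalue $\lambda>0$ satisfies $\|Q_k\phi\|^2\lesssim2^{-2ks_1}/\lambda$, because $\lambda\,\phi\otimes\phi\preceq\Gamma$.

## 4 Online covariance function estimation

Choose $\eta\in(0,1/2]$, and let $K$ be the smallest integer with $2^K\ge(nm)^{1/(2\eta+1)}$. Call the dyadic intervals of length $2^{-K}$ *cells*. Let $n_1=\lfloor n/6\rfloor$, $m_1=\lfloor m/2\rfloor$ and $M=n_1m_1$.

On each curve, the first $m_1$ measurements form group 1 and the next $m_1$ form group 2. Measurements that arrive sorted are first permuted at random.

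**Counts.** From $n_1$ curves, record the number $N_\nu(c)$ of design points of group $\nu$ in each cell $c$.

**Recursion.** Number the next $2n_1$ curves from 1. With $c^{(i)}_\ell$ the cell containing $T^{(i)}_\ell$, set
$$
U^{(i)}_\nu=\frac1{m_1}\sum_{\ell\in\text{group }\nu}\frac{M+1}{1+N_\nu(c^{(i)}_\ell)}\,Y^{(i)}_\ell\,\mathbf 1_{c^{(i)}_\ell},\qquad D_{\nu,i}=\frac{U^{(2i)}_\nu-U^{(2i-1)}_\nu}{\sqrt2}.
$$
For $j\le k$ with $j+k\le K$, update
$$
A^{(i)}_{jk}=\frac{i-1}{i}A^{(i-1)}_{jk}+\frac1i\,Q_jD_{1,i}\otimes Q_kD_{2,i},\qquad 1\le i\le n_1 .
$$
Call the result $A_{jk}$. Repeating both steps on the next $3n_1$ curves gives an independent copy $A'_{jk}$.

**Output.** Let $A^{[r]}_{jk}$ be the singular value decomposition of $A_{jk}$ truncated after $r$ terms. Define $\widehat\Gamma_{jk}$ as the Hilbert–Schmidt orthogonal projection of $A'_{jk}$ onto
$$
\mathcal S_{jk}=\operatorname{span}\{A^{[r]}_{jk}:\ r=1,2,4,\dots,2^{j+2}\}.
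$$
Set $\widehat\Gamma_{kj}=\widehat\Gamma_{jk}^*$ for $j<k$, and let $\widehat\Gamma$ be the sum of all these blocks.

Several ingredients have precedents. The index set $j+k\le K$ is the hyperbolic cross, used for covariance estimation by Belhakem (2026). Wong and Zhang (2019) use low-rank regularization in this setting. Learning spectral directions and their coefficients from separate samples follows Lam (2016). The weights come from an identity of Chao and Strawderman (1972).

### 4.1 Theoretical guarantees

**Proposition 2.** *Assume $\eta\le h$ and $\beta\neq1/4$. For all sufficiently large $n$ and all $m\ge2$,*
$$
\sup_{\mathcal P}\mathbb E\|\widehat\Gamma-\Gamma\|^2\lesssim\mathcal R(h).
$$
*If $\beta=1/4$, the bound holds with the last term of $\mathcal R(h)$ multiplied by $\log n$.*

### 4.2 Implementation aspects

The procedure reads each curve once. Apart from the current pair of curves, it stores
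$$O(K2^K)=O\big((nm)^{1/(2\eta+1)}\log(nm)\big)$$
numbers. Since $Q_k\mathbf 1_c$ has at most three nonzero coordinates, updating the unnormalized sums costs $O(m^2K^2)$ operations per pair.

If $n$ is not known in advance, restart the procedure on epochs of doubling length. The last completed epoch contains a fixed fraction of the data, so the rate is preserved. Projecting $\widehat\Gamma$ onto the positive semidefinite operators cannot increase its loss.

## 5 Rate optimality

Some parameter choices make $\mathcal P$ empty, so lower bounds need a non-degeneracy condition.

**(N)** The constant $\mathfrak A$ is sufficiently large, and one of the following holds:

- (a) $H$ and $L$ are constant and $S>0$;
- (b) $\beta<1/2$, $\overline H+\beta\le1$, and $S$ is sufficiently large.

The thresholds depend only on $H,L,\beta$. Below, $\mathcal R(h')$ and $\mathcal Q(h')$ are the rates with $h'$ in place of $h$.

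**Proposition 3.** *Assume (N), and let $h'<1$ be such that $H\le h'$ on an interval of positive length. For all sufficiently large $n$ and all $m\ge2$,*
$$
\inf_{\check\Gamma}\sup_{\mathcal P}\mathbb E\|\check\Gamma-\Gamma\|^2\gtrsim\mathcal R(h').
$$
*The infimum is over all estimators, online or not. The bound already holds for centered Gaussian processes, uniform design and standard Gaussian errors.*

**Corollary 1.** *Assume (N). If $H$ equals its minimum on an interval and $\beta\ne1/4$, the minimax risk is of exact order $\mathcal R(h)$. Without these two restrictions it equals $\mathcal R(h)n^{o(1)}$, uniformly in $m$.*

For the second assertion, let $h'\downarrow h$. The exponents are continuous, and all the rates are of order $1/n$ once $m\ge n^{1/(2h)}$.

The parametric rate is thus reached at $m\asymp n^{1/(2s_1)}$, before the threshold $n^{1/(2h)}$ associated with the regularity of the paths. For $\beta<1/4$ this is the only transition. For $\beta>1/4$, the third, second and first terms of $\mathcal R(h)$ dominate in turn as $m$ grows.

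### 5.1 Smoothing estimators

Call an estimator *quadratic* if, given the design, it is a polynomial of degree at most two in the responses. This includes local polynomial and tensor product spline smoothers of the raw products, and the estimator of Patilea and Racine (2024). Their tuning parameters may depend on $H,L,\beta$ and the design, but not on the responses.

**Proposition 4.** *For all sufficiently large $n$ and all $m\ge2$, some quadratic estimator has risk $\lesssim\mathcal Q(h)$ on $\mathcal P$. Under the conditions of Proposition 3, every quadratic estimator has maximal risk $\gtrsim\mathcal Q(h')$.*

The table gives the exponent $a$ in the rate $n^{-a}$ for bounded $m$. The Patilea–Racine column evaluates their pointwise bound formally at bounded $m$.

| $(h,\beta)$ | Patilea–Racine | Benchmark $2h/(2h+1)$ | Best quadratic | Minimax |
|---|---|---|---|---|
| $(1/2,\,1/2)$ | $1/3$ | $1/2$ | $6/11$ | $9/16$ |
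| $(1/10,\,2/5)$ | $1/11$ | $1/6$ | $7/22$ | $63/178$ |

We do not determine whether the logarithm at $\beta=1/4$ is necessary, or the subpolynomial factor when $H$ has an isolated minimum. Pointwise risk and common designs are not covered.

## A Proofs on the local regularity

We use the following identities throughout the Appendix:
$$
2s_0=2h+\frac\rho2,\qquad 2s_1=2h+\rho(1-q)=\frac{b(2h+1)}{b+1},\qquad 2s_2=2h+\frac{\rho}{1+\rho}.
$$

**Proof of Proposition 1.** The assumptions give $\theta(u,v)\lesssim|u-v|^{2h}$ on $\mathcal T^2$. For $k\ge1$, the projection $Q_k$ annihilates step functions on the dyadic intervals of length $y=2^{1-k}$. Subtracting from $X$ its values at their left endpoints gives
$$\operatorname{tr}\Gamma_{kk}\le\mathbb E\|Q_kX\|^2\lesssim2^{-2kh}.$$

*Step 1: One window.* Let $I$ be a dyadic interval of length $\delta\in[y,\Delta_0]$. Let $Q_{k,I}$ project onto the level $k$ basis functions supported in $I$. Taking $t=u$ in (1), write on $I^2$
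$$
\theta=\theta_0+\varrho,\qquad\theta_0(u,v)=L_u^2|u-v|^{2H_u},\qquad\|\varrho\|\le S\delta^{b+1}.
$$
Let $\psi,\psi'$ be basis functions whose supporting intervals are $i$ positions apart. Their $L^1$ norms are at most $\sqrt y$. For $i\ge2$, subtract from $\theta_0(u,\cdot)$ its quadratic Taylor polynomial on the support of $\psi'$. For $i\le1$, bound $\theta_0$ directly. In both cases,
$$
|\langle\theta_0,\psi\otimes\psi'\rangle|\lesssim y^{2h+1}(1+i)^{2\overline H-3}.
$$
The right side is summable in $i$. Schur's test therefore gives $\|Q_{k,I}\theta_0Q_{k,I}\|_{\rm op}\lesssim2^{-k(2h+1)}$.

A unit vector $g$ in the range of $Q_{k,I}$ has integral zero, so
$$
\langle g,\Gamma g\rangle\le\mathbb E\langle X,g\rangle^2=-\tfrac12\langle\theta,g\otimes g\rangle\le C2^{-k(2h+1)}+|\langle\varrho,g\otimes g\rangle| .
$$
Apply this to orthonormal eigenvectors of $Q_{k,I}\Gamma Q_{k,I}$. By Bessel's inequality, its eigenvalues are at most $C2^{-k(2h+1)}+\epsilon_a$, where $\epsilon_a\ge0$ and $\sum_a\epsilon_a^2\le S^2\delta^{2b+2}$.

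*Step 2: All windows.* We use the standard decomposition of a positive block matrix into its diagonal blocks; compare Bourin and Lee (2012). Define $F:L^2(\Omega)\to L^2(\mathcal T)$ by $Fz=\mathbb E[z(X-\mu)]$, so that $\Gamma=FF^*$.

The operator $F^*Q_{k,I}F$ has the same nonzero eigenvalues as $Q_{k,I}\Gamma Q_{k,I}$. Hence
$$F^*Q_{k,I}F\preceq C2^{-k(2h+1)}\mathrm{Id}+E_I,\qquad E_I\succeq0,\quad \|E_I\|\le S\delta^{b+1}.$$
Summing over the $1/\delta$ windows gives
$$
F^*Q_kF\preceq C\delta^{-1}2^{-k(2h+1)}\mathrm{Id}+E,\qquad\|E\|\le S\delta^b .
$$
The left side has the same nonzero eigenvalues as $\Gamma_{kk}$. Therefore
$$
\lambda_r(\Gamma_{kk})\lesssim\delta^{-1}2^{-k(2h+1)}+\delta^br^{-1/2}.
$$
Only $r\le3\cdot2^k$ matters. Choose a dyadic $\delta$ with $\delta^{b+1}\asymp r^{1/2}2^{-k(2h+1)}$. Uniformly over these $r$, we have $\delta\to0$ and $2^k\delta\to\infty$ as $k\to\infty$. The choice is thus admissible for large $k$, and it gives (2). Bounded $k$ is absorbed in the constant.

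*Step 3: Cross blocks.* Von Neumann's trace inequality gives
$$
\|\Gamma_{jk}\|^2=\operatorname{tr}(F^*Q_jF\,F^*Q_kF)\lesssim2^{-2ks_1}\sum_r r^{-q}\lambda_r(\Gamma_{jj}).
$$
Use the eigenvalue bound for $r\le2^{j\rho}$ and the trace bound for larger $r$. Since $2q<1$, the sum is $O(2^{-j(2h+\rho q)})$. Finally, $2h+\rho q=4s_0-2s_1$, which proves (3). $\square$

The factorization $\Gamma_{jk}=(Q_jF)(Q_kF)^*$ also gives
$$
\|Q_k\Gamma\|^2\lesssim2^{-2ks_1},\qquad
\|\Gamma_{jk}-\Gamma_{jk}^{[r]}\|^2\lesssim2^{-2jh}\lambda_{r+1}(\Gamma_{kk}),\quad r\ge0. \tag{4}
$$
The first bound follows from $\|Q_k\Gamma\|\le\|Q_kF\|_{\rm op}\|F\|$. For the second, replace $Q_kF$ by its rank $r$ truncation.

## B Proofs on the covariance function estimation

Let $p_c=\int_cf\asymp2^{-K}$. Let $\Pi$ and $\Pi_f$ average over cells with respect to Lebesgue measure and $f$, respectively. Put $\widetilde\Gamma=\Pi_f\Gamma\Pi_f^*$. Define the step functions $w_\nu(c)=(M+1)p_c/\{1+N_\nu(c)\}$, and let $\bar w=\max\{1,\max_{\nu,c}w_\nu(c)\}$.

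**Lemma 1.** *Each moment of $\bar w$ is bounded. For all real numbers $x_c$,*
$$\mathbb E\Big(\sum_cx_c\{w_\nu(c)-1\}\Big)^2\lesssim 2^KM^{-1}\sum_cx_c^2 .$$

*Proof.* We have $Mp_c\gtrsim M^{2\eta/(2\eta+1)}$. By Chernoff's bound, all $N_\nu(c)\ge Mp_c/2$ outside an event whose probability is smaller than any power of $1/M$. When these inequalities hold, $\bar w\le4$. In all cases $\bar w\le M+1$. This proves the first claim. Together with the binomial variance, it also gives $\mathbb E\{w_\nu(c)-1\}^2\lesssim2^K/M$.

Summing multinomial probabilities gives $\mathbb Ew_\nu(c)=1-(1-p_c)^{M+1}$ and, for $c\ne c'$,
$$
\mathbb E\,w_\nu(c)w_\nu(c')=\frac{M+1}{M+2}\,\mathbb P(\text{both cells are hit in }M+2\text{ trials}).
$$
The off-diagonal second moments of $w_\nu-1$ are therefore $O(1/M)$. Schur's test completes the proof. $\square$

**Lemma 2.** *Let $j\le k\le K$. For every deterministic $G=Q_jGQ_k$ with $\|G\|=1$,*
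$$
\mathbb E\langle A_{jk}-\widetilde\Gamma_{jk},G\rangle^2\lesssim n^{-1}(2^{-2jh}+m^{-1})(2^{-2kh}+m^{-1}). \tag{5}
$$
*Put $v_{jk}=2^{-2(j+k)h}/n+2^{k-2jh}/(nm)$. Then $A_{jk}-\widetilde\Gamma_{jk}=Z+Z'$, where*
$$
\mathbb E\|Z'\|^2\lesssim v_{jk}+\frac{2^{j+k}}{nN},\qquad\mathbb E\|Z\|^2\lesssim\frac{2^{j+k}}N . \tag{6}
$$
*If $2^j\le n$, then for each fixed $p\ge2$,*
$$
\mathbb E\|Z\|_p^2\le C_p\,2^{2j/p}\,2^k/N. \tag{7}
$$

*Proof.* Let $\mathcal F$ be the $\sigma$-field generated by the paths. Write $D_{\nu,i}=V_i+\zeta_{\nu,i}+\xi_{\nu,i}$, where
$$
V_i=\Pi_f(X^{(2i)}-X^{(2i-1)})/\sqrt2,\qquad\zeta_{\nu,i}=(w_\nu-1)V_i .
$$
Given $\mathcal F$ and the counts, the $\xi_{\nu,i}$ are independent and centered. Given $\mathcal F$ alone, the two groups are independent.

Fix a type $\chi\in\{V,\zeta,\xi\}$ and a level $k$. There is an $\mathcal F$-measurable function $\Xi\ge0$ such that
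$$
\mathbb E[\langle\chi,g\rangle^2\mid\mathcal F]\le\int g^2\,\Xi\qquad\text{for all } g\text{ in the range of }Q_k .
$$
The table gives $\Xi$ and two bounds, up to constants.

| $\chi$ | $\Xi$ | $L^2(\Omega)$ norm of $\Xi(t)$, for all $t$ | $L^2(\Omega)$ norm of $\mathbb E[\Vert Q_k\chi\Vert^2\mid\mathcal F]$ |
|---|---|---|---|
| $V$ | $\Vert Q_kV_i\Vert^2$ | $2^{-2kh}$ | $2^{-2kh}$ |
| $\zeta$ | $CV_i^2/(nm)$ | $1/(nm)$ | $2^k/(nm)$ |
| $\xi$ | $Cm^{-1}\Pi\{1+(X^{(2i)})^2+(X^{(2i-1)})^2\}$ | $1/m$ | $2^k/m$ |

For the first row, $\Pi_fX$ differs from a step function at level $k-1$ by averages of increments over lags at most $2^{1-k}$. Apply (H2) and Minkowski's inequality in $L^4(\Omega)$; the case $k=0$ is immediate. The second row follows from Lemma 1 and $(\int_cg)^2\le2^{-K}\int_cg^2$.

For the third row, the variance of $\langle U_\nu,g\rangle$ given the path and the counts is at most
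$$
\frac C{m_1}\sum_c\frac{w_\nu(c)^2}{p_c^2}\Big(\int_cg\Big)^2\int_c(1+X^2)f .
$$
This also shows that the third row holds conditionally on the counts, with an extra factor $\bar w^2$.

Expand $Q_jD_{1,i}\otimes Q_kD_{2,i}$ into nine products. By conditional independence, the inner product of any one of them with $G$ has second moment at most $\mathbb E\iint G^2\,(\Xi\otimes\Xi')$. By Cauchy–Schwarz, this is bounded by the product of the corresponding entries of the third column. Likewise, its expected squared norm is bounded by the product of the entries of the fourth column.

Averaging over $i$ gains a factor $1/n_1$ for every product containing a $\xi$. It gains the same factor for $V_i\otimes V_i-\widetilde\Gamma$, since these are i.i.d. and centered. For the remaining three products use Jensen's inequality. This proves (5) and (6), with
$$
Z=\sum_iZ_i,\qquad Z_i=n_1^{-1}Q_j\xi_{1,i}\otimes Q_k\xi_{2,i}.
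$$

For (7) we use the noncommutative Rosenthal inequality (Junge and Xu, 2008). For independent centered matrices and $p\ge2$, it bounds $(\mathbb E\|\sum Z_i\|_p^p)^{1/p}$ by $C_p$ times
$$
\Big\|\Big(\sum\mathbb EZ_iZ_i^*\Big)^{1/2}\Big\|_p+\Big\|\Big(\sum\mathbb EZ_i^*Z_i\Big)^{1/2}\Big\|_p+\Big(\sum\mathbb E\|Z_i\|_p^p\Big)^{1/p}.
$$
Apply it given the counts. By the table, the first two terms are at most
$$C\bar w^22^{j/p}(2^k/N)^{1/2}\qquad\text{and}\qquad C\bar w^22^{k/p}(2^j/N)^{1/2}.$$
The first bound dominates the second.

Since $\|Q_k\mathbf 1_c\|/p_c\lesssim2^{k/2}$, the Marcinkiewicz–Zygmund inequality in Hilbert space bounds the $L^{2p}$ norm of $\|Q_k\xi_{\nu,i}\|$ by $C_p\bar w(2^k/m)^{1/2}$. The third term is thus at most
$$
C_p\bar w^2n^{1/p-1}2^{(j+k)/2}/m=C_p\bar w^2\,2^{j/p}(2^k/N)^{1/2}\,(2^j/n)^{1/2-1/p}.
$$
Now use $2^j\le n$ and Lemma 1. $\square$

Put $\mathcal R_1=n^{-1}+(nm)^{-\alpha_1}$, and define $K_1$ by $2^{K_1}=(nm)^{1/(2s_1+1)}$. Let
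$$\mathcal I=\{(j,k):\ j\le k\le K_1,\ j+k\le K\}.$$

**Lemma 3.** *If $\eta\le h$, then*
$$
\|\widetilde\Gamma-\Gamma\|^2+\sum_{j\le k,\ (j,k)\notin\mathcal I}\|\Gamma_{jk}\|^2+\sum_{(j,k)\in\mathcal I}v_{jk}\lesssim\mathcal R_1 .
$$

*Proof.* The operator $\Pi_f$ is bounded, and $\mathrm{Id}-\Pi_f=(\mathrm{Id}-\Pi_f)(\mathrm{Id}-\Pi)$. Poincaré's inequality on cells, applied to piecewise quadratics, gives $\|(\mathrm{Id}-\Pi)Q_k\|_{\rm op}\lesssim\min(1,2^{k-K})$. By (4),
$$
\|\widetilde\Gamma-\Gamma\|\lesssim\|(\mathrm{Id}-\Pi)\Gamma\|\lesssim\sum_k\min(1,2^{k-K})2^{-ks_1}\lesssim K2^{-K\min(1,s_1)}.
$$
This suffices, because $\eta<s_1$ and $\eta\le1/2$ imply $2\min(1,s_1)/(2\eta+1)>\alpha_1$.

By (4), the blocks with $k>K_1$ contribute $O((nm)^{-\alpha_1})$. By (3), those with $j+k>K$ contribute $O(K2^{-2Ks_0})$. Now
$$2s_1(s_0-h)=(2h+1)(s_1-s_0)>s_1-s_0,$$
which rearranges to $2s_0/(2h+1)>\alpha_1$. So this contribution is also $O(\mathcal R_1)$. Finally, the sum of the $v_{jk}$ is $O(1/n+2^{K_1}/(nm))$. $\square$

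**Proof of Proposition 2.**

*Step 1: Oracle inequality.* The space $\mathcal S_{jk}$ has dimension at most $j+3$ and is independent of $A'_{jk}$. Pythagoras' theorem and (5) give
$$
\mathbb E\|\widehat\Gamma_{jk}-\Gamma_{jk}\|^2\le\min_r\mathbb E\|A^{[r]}_{jk}-\Gamma_{jk}\|^2+2\|\widetilde\Gamma_{jk}-\Gamma_{jk}\|^2+\frac{C(j+3)}n\Big(2^{-2jh}+\frac1m\Big)\Big(2^{-2kh}+\frac1m\Big),
$$
where $r\in\{0,1,2,4,\dots,2^{j+2}\}$. The last terms sum to $O(1/n+K^3/(nm))=O(\mathcal R_1)$.

Let $B=A_{jk}^{[r]}-\Gamma_{jk}^{[r]}$, which has rank at most $2r$. Since $A^{[r]}_{jk}$ is a best rank $r$ approximation, $\|B\|^2\le2\langle A_{jk}-\Gamma^{[r]}_{jk},B\rangle$. Hölder's inequality for Schatten norms then yields
$$
\|A^{[r]}_{jk}-\Gamma_{jk}\|\le3\|\Gamma_{jk}-\Gamma_{jk}^{[r]}\|+2\|\widetilde\Gamma_{jk}-\Gamma_{jk}\|+2\|Z'\|+2(2r)^{1/2-1/p}\|Z\|_p .
$$
Take $r=0$ outside $\mathcal I$. By (4) and Lemmas 2 and 3,
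$$
\mathbb E\|\widehat\Gamma-\Gamma\|^2\lesssim\mathcal R_1+\sum_{(j,k)\in\mathcal I}E_{jk}.
$$
For each block, we may take $E_{jk}$ to be $\|\Gamma_{jk}\|^2$ (rank zero) or $2^{j+k}/N$ (full rank). If $2^j\le n$, we may also take, for any listed $r$,
$$
E_{jk}=2^{-2jh}\lambda_{r+1}(\Gamma_{kk})+r^{1-2/p}2^{2j/p}2^k/N. \tag{8}
$$

*Step 2: The case $m>n$.* Use rank zero or full rank, according to whether the right side of (3) or $2^{j+k}/N$ is smaller. Summing first over blocks with a fixed difference $i=k-j$ gives
$$
\sum_{\mathcal I}E_{jk}\lesssim\sum_{i\ge0}N^{-\alpha_0}2^{-2(s_1-s_0)i/(2s_0+1)}\lesssim N^{-\alpha_0}. \tag{9}
$$
This bound holds for every $m$. Since $s_1-s_0=(s_0-h)b/(b+1)$ and $2s_1+1\ge(2b+1)/(b+1)$,
$$
\frac{\alpha_1}{\alpha_0}=1+\frac{s_1-s_0}{s_0(2s_1+1)}<\frac32 .
$$
If $m>n$, then $N\ge(nm)^{3/2}$, so (9) is $O(\mathcal R_1)$.

*Step 3: The case $m\le n$.* For large $n$, every block in $\mathcal I$ has $2^j\le2^{K/2}\le n$. Suppose that
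$$
\lambda_r(\Gamma_{kk})\lesssim2^{-kg}r^{-\tau}\quad\text{for all }k,r,\qquad\text{with }0<\tau<g. \tag{10}
$$
Choose $\gamma\in(1,g/\tau)$, and then a finite $p$ with $\gamma(1-2/p)>1$. For fixed $j$, define $\omega_j$ by $\omega_j^{g+1}=N2^{-j(2h+\tau+1)}$, and write $z=2^k/\omega_j$.

If $z\le1$, use full rank. If $z>1$, use (8) with the largest listed $r\le2^jz^{-\gamma}$, so that $r+1\ge2^{j-1}z^{-\gamma}$. Then
$$
E_{jk}\lesssim\frac{2^j\omega_j}{N}\times\begin{cases}z,&z\le1,\\ z^{\gamma\tau-g}+z^{1-\gamma(1-2/p)},&z>1.\end{cases}
$$
Both exponents in the second line are negative. Hence
$$
\sum_kE_{jk}\lesssim 2^j\omega_j/N=N^{-g/(g+1)}\,2^{j(g-2h-\tau)/(g+1)}. \tag{11}
$$

If $\beta<1/4$, take $g=2s_1$. Then $g-2h=4\beta q<q$, and (2) gives (10) for any $\tau$ strictly between $g-2h$ and $\min(q,g)$. The sum of (11) over $j$ is $O(N^{-\alpha_1})=O(\mathcal R_1)$.

If $\beta=1/4$, take $g=2s_1=2s_2$ and $\tau=q$. The sum is $O(KN^{-\alpha_2})$, and $K\lesssim\log n$.

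If $\beta>1/4$, interpolate between the eigenvalue bound in (2) and the bound $\lambda_r(\Gamma_{kk})\lesssim2^{-2kh}/r$ implied by the trace. This gives the inequality in (10) with $g=2h+\rho(1-\tau)$, for every $\tau\in[q,1]$. In this case $\rho/(1+\rho)\in(q,1)$.

Take $\tau=\rho/(1+\rho)+\iota$ with $|\iota|$ small, so that $g=2s_2-\rho\iota>\tau$. The right side of (11) becomes
$$
N^{-\alpha_2}(2^j/r_*)^{-(1+\rho)\iota/(g+1)},\qquad r_*=N^{\rho/\{(1+\rho)(2s_2+1)\}}.
$$
Use a fixed positive $\iota$ when $2^j\ge r_*$, and a fixed negative $\iota$ otherwise. The two geometric sums are $O(N^{-\alpha_2})$. $\square$

## C Proofs on the lower bounds

Let $J$ be an interval on which $H\le h'$. In this appendix we write $h$ for $h'$, and compute $b,\rho,s_i$ from it. The design is uniform and the errors are standard Gaussian.

We first construct a reference process whose covariance leaves room for perturbations at every scale.

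**Lemma 4.** *Under (N), there is a centered Gaussian process satisfying (1) with $S/2$ whose covariance $\Gamma^0$ has the following property. For all positive integers $r,\omega$,*
$$
\Gamma^0\succeq\Lambda_r\sum_{a=1}^r\varphi_a\otimes\varphi_a+\Lambda_\omega\sum_{l=1}^\omega\phi_l\otimes\phi_l,\qquad\Lambda_x=c_0x^{-2h-1}.
$$
*The functions are continuous, have unit norm and have disjoint supports. The $\varphi_a$ are supported in the left third of $J$, with $|\varphi_a|\lesssim\sqrt r$. The $\phi_l$ are supported in the right third, with $|\phi_l|\lesssim\sqrt\omega$. The supports of $\phi_l$ and $\phi_{l'}$ are at distance $\gtrsim|l-l'|/\omega$.*

*Proof.* Let $\psi$ be smooth, even, positive on $(-1,1)$ and zero elsewhere, with $\|\psi\|=1$. Put $\kappa=\psi*\psi$, so that $0\le1-\kappa(x)\lesssim\min(1,x^2)$. Define
$$
c(H)=2\int_0^\infty y^{2H-1}\{1-\kappa(1/y)\}\,dy,\qquad a_t=L_t/\sqrt{c(H_t)} .
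$$
Let $W$ be Gaussian white noise on $\mathbb R\times(0,\infty)$ with intensity $y^{-2}dx\,dy$. Set
$$
X^0_t=a_t\iint_{y\le1}y^{H_t}\psi\Big(\frac{t-x}y\Big)\,dW .
$$

In case (N)(a), add the term $a_t\iint_{y>1}y^H\{\psi((t-x)/y)-\psi(x/y)\}\,dW$. By scaling, the mean squared increments are then exactly $L^2|u-v|^{2H}$.

In case (N)(b), with $d=|u-v|$, the mean squared increments equal
$$
\int_0^1(a_uy^{H_u}-a_vy^{H_v})^2\frac{dy}y+2a_ua_v\int_0^1y^{H_u+H_v-1}\{1-\kappa(d/y)\}\,dy .
$$
The first integral is $O(d^2)$. Extending the second to $(0,\infty)$ changes it by $O(d^2)$. By Lipschitz continuity, the total is
$$L_t^2d^{2H_t}+O\big(d^2+d^{2H_t+1}(1+|\log d|)\big)$$
for $t$ between $u$ and $v$. This gives (1) with $S/2$.

Consider a box $\mathcal B=[x_0,x_0+y_0]\times[y_0,2y_0]$, which has intensity $1/2$. The function $g(t)=\mathbb E[X^0_t\sqrt2\,W(\mathcal B)]$ is continuous and supported in $[x_0-2y_0,x_0+3y_0]$. It is $O(y_0^{H_{x_0}})$ everywhere, and of that exact order on $[x_0+y_0/4,x_0+3y_0/4]$. For $x_0\in J$ it follows that
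$$|g|/\|g\|\lesssim y_0^{-1/2},\qquad \|g\|^2\gtrsim y_0^{2h+1}.$$

For disjoint boxes, Bessel's inequality gives $\Gamma^0\succeq\sum g\otimes g$. Place boxes at spacing $10y_0$, with $y_0=|J|/(30r)$ in the left third and $y_0=|J|/(30\omega)$ in the right third. Normalizing the functions $g$ completes the proof. $\square$

**Lemma 5.** *Let $\Theta$ be an $r\times\omega$ matrix and $B$ a symmetric $\omega\times\omega$ matrix such that*
$$
\|\Theta^\top\Theta-B\|_{\rm op}\le C_1,\qquad|B_{ll'}|\le C_1\omega^{2h}(|l-l'|/\omega)^b. \tag{12}
$$
*Define*
$$
\Delta=\epsilon\sqrt{\Lambda_r\Lambda_\omega}\sum_{a,l}\Theta_{al}(\varphi_a\otimes\phi_l+\phi_l\otimes\varphi_a)+\epsilon^2\Lambda_\omega\sum_{l,l'}B_{ll'}\phi_l\otimes\phi_{l'} . \tag{13}
$$
*For small $\epsilon>0$, not depending on $r$ or $\omega$, the kernel $\Gamma^0+\Delta$ is the covariance of a centered Gaussian process satisfying (H1) and (H2). The same holds if the first sum in (13) is deleted.*

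*Proof.* By Lemma 4 and a Schur complement, positivity follows from $\mathrm{Id}+\epsilon^2(B-\Theta^\top\Theta)\succeq0$. This holds for small $\epsilon$, and it also implies $\mathrm{Id}+\epsilon^2B\succeq0$.

Since $B_{ll}=0$, the kernel $\Delta$ vanishes on the diagonal, and $\Theta_{al}^2\le C_1$. The first term of (13) is $O(\epsilon)$, and is supported at lags at least $|J|/3$. The second is $O(\epsilon^2|u-v|^b)$ by (12).

Thus $\theta$ changes by $-2\Delta(u,v)=O(\epsilon|u-v|^b)$, and only when $u,v\in J$. There, $b\ge2H_t+2\beta$, so (1) holds for small $\epsilon$. Gaussianity gives (H2) and a continuous version. $\square$

The next lemma makes a random matrix of large rank compatible with (12). The constraint on $B$ weakens as the lag grows, which avoids a logarithmic loss.

**Lemma 6.** *Let $\omega\asymp r^{1/\rho}$ be a multiple of $r$. Let $G$ be an $r\times\omega$ standard Gaussian matrix, and $\Theta=G/\sqrt r$. With probability tending to one as $r\to\infty$, we have $\|\Theta\|^2\le9\omega$, and there is a symmetric $B$ such that:*

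- *(12) holds with a fixed $C_1$;*
- *$\|B\|^2\lesssim\omega^2/r$;*
- *$B$ agrees with $\Theta^\top\Theta$ except at $o(\omega^2)$ entries.*

*Proof.* Split $G$ into square blocks $G_a$. With probability tending to one, $\|G_a\|_{\rm op}\le3\sqrt r$ for all $a$. Let $\Phi_t$ be the operator norm distance to the set of $r\times r$ matrices with entries bounded by $t/\sqrt r$. This function is convex and 1-Lipschitz.

For $a\ne a'$, condition on such a $G_a$. Then $M_{aa'}=G_a^\top G_{a'}/r$ is centered Gaussian with covariance at most $(9/r)\mathrm{Id}$. Adding an independent Gaussian matrix and applying Jensen's inequality gives $\mathbb E\Phi_t(M_{aa'})\le\mathbb E\Phi_t(3G'/\sqrt r)$, with $G'$ standard Gaussian.

By Latała (2005), an $r\times r$ matrix with i.i.d. centered entries $x$ has expected operator norm at most $C\sqrt r(\mathbb Ex^4)^{1/4}$. Apply this to the matrix that keeps only the entries of $3G'$ exceeding $t$ in modulus. We get
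$$
\mathbb E\Phi_t(M_{aa'})\le Ce^{-ct^2}.
$$

The map $G_{a'}\mapsto M_{aa'}$ is $3/\sqrt r$-Lipschitz. Apply Gaussian concentration and a union bound over polynomially many events. With probability tending to one, for all $a\ne a'$ and $t=(|a-a'|-1)^b$,
$$
\Phi_t(M_{aa'})\le Ce^{-ct^2}+\frac{\log r}{\sqrt r},
$$
and every entry of $M_{aa'}$ is at most $(\log r)/\sqrt r$ in modulus. In particular, $\Phi_t(M_{aa'})=0$ whenever $t\ge\log r$.

Set $B_{aa}=0$. For $a<a'$, let $B_{aa'}$ be the matrix of least Frobenius norm attaining $\Phi_t(M_{aa'})$, and complete $B$ by symmetry. The block Schur test gives
$$
\|\Theta^\top\Theta-B\|_{\rm op}\le9+C\sum_{i\ge0}e^{-ci^{2b}}+C(\log r)^{1+1/b}r^{-1/2}\lesssim1 .
$$
Also $|B_{ll'}|\le r^{-1/2}(|l-l'|/r)^b$. Since $r^{b+1/2}\asymp\omega^{2\beta}$, this proves (12).

Each block of $\Theta^\top\Theta$ has operator norm at most 9, so $\|B\|\le9\omega/\sqrt r+C\sqrt\omega$. Finally, only $O((\log r)^{1/b})$ of the $\omega/r$ blocks in each row were changed. $\square$

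**Proof of Proposition 3.** We use two standard facts.

First, consider two Gaussian processes whose means differ by $g$ and whose covariances differ by $\Delta$. Given the design, both response covariance matrices dominate the identity. The Gaussian formula therefore bounds the Kullback–Leibler divergence for one curve by
$$
m\|g\|^2+m^2\|\Delta\|^2+m\int\Delta(t,t)^2dt. \tag{14}
$$

Second, we use Fano's inequality with a prior (Duchi and Wainwright, 2013). Suppose that a prior on $z\in\mathbb R^D$ gives mass at most $2e^{-D/8}$ to every ball of squared radius $e^{-3}D$. Suppose also that every data law is within divergence $D/32$ of one fixed law. Then any estimator satisfies
$$
\mathbb P(|\hat z-z|^2\le e^{-3}D)\le\frac{D/32+\log2}{D/8-\log2},
$$
so its Bayes risk is $\gtrsim D$ for large $D$. Uniform signs satisfy the prior condition by Hoeffding's inequality. A standard Gaussian vector conditioned on an event of probability at least $1/2$ satisfies it by the volume bound for balls.

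*Step 1: The term $1/n$.* Add to $X^0$ an independent centered Gaussian intercept, with variance $1$ or $1+n^{-1/2}$. The increments are unchanged. The divergence is bounded even if the intercepts are revealed. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives risk $\gtrsim1/n$.

*Step 2: The term $(nm)^{-\alpha_1}$.* Let $\omega=\lceil(nm)^{1/(2s_1+1)}\rceil$. If $m>\omega$, this term is $O(1/n)$, so assume $m\le\omega$. Take $r=1$ and $\ell=\lceil\omega^{2\beta/(b+1)}\rceil$. For $z\in\{-1,1\}^\omega$, set
$$
\Theta=\ell^{-1/2}z^\top,\qquad B_{ll'}=\ell^{-1}z_lz_{l'}\mathbf 1\{|l-l'|\ge\ell\}.
$$
Then (12) holds with $C_1=2$. The coefficient of $\varphi_1\otimes\phi_l$ in $\Delta$ is $az_l$, where $a^2\asymp\epsilon^2\omega^{-2s_1-1}\asymp\epsilon^2/(nm)$.

Let $g=\epsilon(\Lambda_\omega/\ell)^{1/2}\sum_lz_l\phi_l$, so that $\|g\|^2\asymp\epsilon^2\omega/(nm)$. We have
$$
\Gamma^0+\Delta=(\sqrt{\Lambda_1}\varphi_1+g)^{\otimes2}+\{\Gamma^0-\Lambda_1\varphi_1^{\otimes2}+\Delta'\},
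$$
where $\Delta'=\epsilon^2\Lambda_\omega\sum(B-\Theta^\top\Theta)_{ll'}\phi_l\otimes\phi_{l'}$. The kernel in braces is positive semidefinite. Moreover,
$$\|\Delta'\|^2\lesssim\Lambda_\omega\|g\|^2,\qquad|\Delta'(t,t)|\lesssim\|g\|^2.$$

As in Belhakem (2026), reveal the standard Gaussian amplitude of the rank one component on every curve. Apply (14) conditionally on the amplitudes and average over them. The divergence from the model with $\epsilon=0$ is at most
$$
Cnm\|g\|^2(1+m\Lambda_\omega+\|g\|^2)\lesssim\epsilon^2\omega,
$$
because $m\le\omega$. For small $\epsilon$, Fano's inequality gives risk $\gtrsim a^2\omega\asymp(nm)^{-\alpha_1}$.

*Step 3: The term $N^{-\alpha_2}$.* Choose $r,\omega$ as in Lemma 6, with $r^{2h+2}\omega^{2h+1}\asymp N$. Then $D=r\omega\asymp N^{1/(2s_2+1)}$. Give $G$ its Gaussian law conditioned on the event of that lemma.

The coefficient of $\varphi_i\otimes\phi_l$ in $\Delta$ is $aG_{il}$, where $a^2=\epsilon^2\Lambda_r\Lambda_\omega/r\asymp\epsilon^2/N$. Since $\omega\Lambda_\omega\le r\Lambda_r$,
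$$
\|\Delta\|^2\lesssim\epsilon^2\Lambda_r\Lambda_\omega\omega+\epsilon^4\Lambda_\omega^2\omega^2/r\lesssim a^2D .
$$
The kernel $\Delta$ vanishes on the diagonal. So (14) bounds the divergence from the reference model by $N\|\Delta\|^2\lesssim\epsilon^2D$. For small $\epsilon$, Fano's inequality gives risk $\gtrsim a^2D\asymp N^{-\alpha_2}$. $\square$

**Proof of Proposition 4.** For the upper bound, take $\eta=\min(h,1/2)$. Keep $A_{jk}$ on the blocks of $\mathcal I$ assigned full rank in (9), complete by symmetry, and set the other blocks to zero. This estimator is quadratic. By Lemmas 2 and 3 and (9), its risk is $O(\mathcal Q(h))$.

For the lower bound, Proposition 3 leaves only the term $N^{-\alpha_0}$ to prove. Choose $r,\omega$ as in Lemma 6, with $\omega^{4s_0+2}\asymp N$.

By the central limit theorem, each off-diagonal entry of $G^\top G/\sqrt r$ has modulus in $[1/2,2]$ with probability exceeding $1/2$ for large $r$. Hence some realization in the event of Lemma 6 has at least $\omega^2/4$ ordered pairs $(l,l')$ with $\sqrt r|B_{ll'}|\in[1/2,2]$. Fix this realization.

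Replace $B_{ll'}$ by $z_lz_{l'}B_{ll'}$, where the $z_l$ are independent uniform signs, and flip the columns of $\Theta$ accordingly. This preserves (12). Use (13) without its first sum.

For one of the pairs above, the coefficient of $\phi_l\otimes\phi_{l'}$ in $\Delta$ is $a\chi$, where
$$\chi=z_lz_{l'},\qquad a^2\asymp\epsilon^4\omega^{-4h-2-\rho}\asymp\epsilon^4/N.$$
Let $\check\Gamma$ be quadratic, and condition on the design. Then
$$\Psi:=\langle\check\Gamma-\Gamma^0,\phi_l\otimes\phi_{l'}\rangle=Y^\top UY+v^\top Y+v_0$$
with $U$ symmetric, where $Y$ is the vector of all responses. Given $z$, this vector is centered Gaussian with covariance at least the identity. Hence $\mathbb E\Psi^2\ge2\|U\|^2$.

Averaging over the signs gives $\mathbb E[\chi\Gamma]=a(\phi_l\otimes\phi_{l'}+\phi_{l'}\otimes\phi_l)$. By Cauchy–Schwarz,
$$
|\mathbb E[\chi\Psi]|\le2|a|\,\|U\|\sqrt{\mathcal V},\qquad\mathcal V=\sum\phi_l(T)^2\phi_{l'}(T')^2,
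$$
where the sum is over ordered pairs of design points on the same curve. Consequently,
$$
\mathbb E(\Psi-a\chi)^2\ge2\|U\|^2-4a^2\|U\|\sqrt{\mathcal V}+a^2\ge a^2(1-2a^2\mathcal V).
$$
The supports of $\phi_l$ and $\phi_{l'}$ are disjoint, so $\mathbb E\mathcal V\le N$. For small $\epsilon$, each such pair therefore contributes at least $a^2/2$ to the Bayes risk. Summing over the pairs gives risk $\gtrsim\omega^2/N\asymp N^{-\alpha_0}$. $\square$

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, 24:246–262.

Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.

Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

Bourin, J.-C. and Lee, E.-Y. (2012). Unitary orbits of Hermitian operators with convex or concave functions. *Bull. Lond. Math. Soc.*, 44:1085–1102.

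Cai, T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random variables. *J. Amer. Statist. Assoc.*, 67:429–431.

Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Golovkine, S., Klutchnikoff, N., and Patilea, V. (2023). Adaptive estimation of irregular mean and covariance functions. arXiv:2108.06507.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Junge, M. and Xu, Q. (2008). Noncommutative Burkholder/Rosenthal inequalities II: applications. *Israel J. Math.*, 167:227–282.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.*, 44:928–953.

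Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 133:1273–1282.

Mohammadi, N. and Panaretos, V. M. (2024). Functional data analysis with rough sample paths? *J. Nonparametr. Stat.*, 36:4–22.

Patilea, V. and Racine, J. S. (2024). Locally adaptive online functional data analysis. Working paper.

Terada, Y. and Yara, A. (2026). A theory of nonparametric covariance function estimation for discretely observed data. arXiv:2603.23302.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wong, R. K. W. and Zhang, X. (2019). Nonparametric operator-regularized covariance function estimation for functional data. *Comput. Statist. Data Anal.*, 131:131–144.
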